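\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pm}{\mathbb{P}_m}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tm}{\operatorname{tm}}
\newcommand{\ph}{\hat p}
\newcommand{\ah}{\hat a}

\title{\bf Minimax multiply robust dose-response estimation\\ with many models and arbitrary overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multiply robust (MR) estimator combines $J$ propensity score models with $K$ outcome regression models and needs only one of them to be correct. We determine the minimax error of MR estimation of an average potential outcome, up to absolute constants, for all $J$, $K$ and sample sizes and for every strictly positive propensity score. The error is that of an analyst who knows the propensity score, plus a second-order term in $\log(JK)/n$. One estimator attains it without knowing the degree of overlap, which family is the better one, or how accurate the models are. We also obtain finite-sample MR confidence intervals and, for infinite families, a bound that depends on the families only through the position of the first correct model.
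\end{abstract}

\section{Introduction}

Doubly robust (DR) estimators of causal effects rely on one propensity score (PS) model and one outcome regression (OR) model. Multiply robust (MR) estimators accept a family of each. They were developed for missing data by \citet{HW}, \citet{Han} and \citet{CY}, and have been used with machine learning fits by \citet{RS}. For multivalued treatments, \citet[Theorems 3 and 7]{NMG} show that an empirical likelihood estimator of the average potential outcome (APO) is consistent when one of $J$ PS models or one of $K$ OR models is correct. Their theorem holds for fixed $J$ and $K$ under regularity conditions, and it gives no rate. It does not say how many models one can afford, or what happens at doses that are rarely given to part of the population.

Later work addresses these two issues separately. For a PS bounded away from zero, \citet{LWW} obtain a root-$n$ estimator when either of two high-dimensional models is correct and sufficiently sparse, extending \citet{AIW} and \citet{WS}. The closest result to ours is that of \citet{Gu}, which builds on \citet{GYCF}. For a partially linear model with bounded variables, it gives the optimal rate as $n^{-1/2}$, plus the product of the two approximation errors, plus the squared stochastic error of the model class. It covers general classes and has extensions to treatment effects, but its optimal estimator is told which approximation error is smaller and is tuned using the sizes of the errors. Optimality of the product term for a single pair of fits is due to \citet{BKW} and \citet{JS}. When the PS can approach zero, root-$n$ estimation may be impossible \citep{KT}. \citet{MZJW} find the minimax risk for every known assignment policy in a bandit model, and \citet{MSSU} and \citet{Dorn} study DR estimators under conditions on the behaviour of the model near a zero PS.

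This paper makes two contributions. First, we find the cost of using many models at every degree of overlap. With the modulus $\omega$ defined in (\ref{omega}), if any one model is correct then our estimator has error at most a constant times
\begin{equation}\label{headline}
\omega\Big(\frac{\log(1/\delta)}{n},1\Big)+\omega\Big(\frac{\log (JK)}{n},\frac{\log (JK)}{n}\Big)
\end{equation}
with probability $1-\delta$, and no estimator can do better for all families. The first term is the optimal error with a known PS. Selecting one model from each family and applying the DR product bound would give $\omega(\log(JK)/n,1)$ in place of the second. For a PS bounded away from zero this is the difference between $\sqrt{\log(JK)/n}$ and $\log(JK)/n$. When all the models are wrong, the same estimator pays one further term, which is also optimal. Second, we construct confidence intervals of length (\ref{headline}) that are valid when any one model is correct, and we use them to handle infinite families.

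Several of our tools are known. The weights are calibrated against observed treatment frequencies, an idea used in another form by \citet{LLC}. The bias corrections are minimax linear estimators \citep{Don,HiW}, and on the PS side they use the cross-sample construction of \citet{WS}, as do \citet{LWW} and \citet{Gu}. The main new step concerns the combination of the two corrections. We confine each to the range of biases that the models of its own family could explain. Whenever one family is accurate, the range for the \emph{other} family is of second order, whatever the overlap. Both corrections can therefore be subtracted without deciding which family to trust.

Section two gives the setting. Section three defines the estimator and proves the upper and lower bounds. Section four works through examples, including one in which the empirical likelihood estimator is inconsistent. Section five concludes, and three auxiliary lemmas are proved in the appendix.

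\section{Doubly robust estimation under positivity alone}

We observe $n$ independent copies of $(Y,D,X)$, where $Y$ is an outcome, $D\in\{d_1,\dots,d_Q\}$ is a treatment with $Q\ge2$, and the covariates $X$ lie in any measurable space. Fix a level $d_q$ and write
\[
T=\one\{D=d_q\},\qquad \pi(X)=\Pr(T=1\mid X),\qquad a(X)=\E(Y\mid X,T=1).
\]
We make the three usual assumptions: the potential outcome $Y(d_q)$ is independent of $T$ given $X$; $\pi(X)>0$ almost surely; and $Y=Y(d_q)$ when $T=1$. The APO is then $\mu=\E Y(d_q)=\E a(X)$. Our only other assumption is a known bound on the conditional second moment, which after rescaling reads
\begin{equation}\label{moment}
\E(Y^2\mid X,T=1)\le1 .
\end{equation}
In particular $|a|\le 1$. We usually suppress the argument $X$.

Given a weight function $w$ and a regression function $\ah$, the DR estimator averages $\ah+Tw(Y-\ah)$. Its bias is
\begin{equation}\label{bias}
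B=\E\{(\pi w-1)(a-\ah)\}.
\end{equation}
This is an average over the whole population, whereas the data control errors only in the norm of the treated population, $\|f\|^2=\E(\pi f^2)$. The two are related by the \emph{overlap modulus}
\begin{equation}\label{omega}
\omega(s,t)=\sup\big\{\E\{u(X)v(X)\}:\ 0\le u,v\le1,\ \|u\|^2\le s,\ \|v\|^2\le t\big\}.
\end{equation}
Informally, $\omega(k/n,k/n)$ is the largest share of the population within which only $k$ of the $n$ units are expected to receive $d_q$.

The modulus is symmetric and nondecreasing, and $\omega(s,t)\le\omega(s,1)$. Rescaling $u$, or taking $u$ and $v$ constant, gives
\begin{equation}\label{scale}
\omega(cs,t)\le\sqrt c\,\omega(s,t)\quad(c\ge1),\qquad \omega(s,t)\ge\sqrt{st}\quad(s,t\le1).
\end{equation}
By the Cauchy--Schwarz inequality, for every $b>0$,
\begin{equation}\label{omegaup}
\omega(s,t)\le\Pr(\pi<b)+\sqrt{st}/b,\qquad \omega(s,1)\le\{s\,\E(1/\pi)\}^{1/2}.
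\end{equation}
Positivity thus implies $\omega(0,t)=0$ and $\omega(s,1)\to0$ as $s\to0$.

\section{A multiply robust dose-response estimator}

Let $\mathcal P=\{p_1,\dots,p_J\}$ be functions of $X$ with values in $[0,1]$, and let $\mathcal A=\{a_1,\dots,a_K\}$ be functions with values in $[-1,1]$. They may be models fitted to a separate sample, on which we then condition, or grids of parameter values within several models. They may change with $n$ and with $d_q$.

\begin{definition}[Model errors]
The errors of the two families are
\[
\eta_P=\min_j\E(\sqrt{p_j}-\sqrt\pi)^2,\qquad \eta_A=\min_k\|a_k-a\|^2 .
\]
We call $p_j$ accurate if $\E(\sqrt{p_j}-\sqrt\pi)^2\le1/n$, and $a_k$ accurate if $\E(a_k-a)^2\le 1/n$.
\end{definition}

Fix $\delta\in(0,1/2]$. The symbols $C_0,\dots,C_3$ denote sufficiently large absolute constants, determined in the proofs. Put
\[
m=\lfloor n/5\rfloor,\qquad \nu=\log(C_0/\delta)\ge1,\qquad V=\nu+2\log(JK),\qquad \xi=\nu/m,\qquad\eps=V/m .
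\]
We use five disjoint parts of the sample, each of size $m$, and write $\Pm$ for the average over the part in use. The trimmed mean $\tm_y(Z)$ is the average of $Z_1,\dots,Z_m$ after the $\min(m,\lceil3y\rceil)$ entries of largest absolute value are replaced by zero. For $p,q\ge0$ let
\[
\psi(p,q)=\frac{p-q}{p+q},\qquad\Delta(p,q)=\frac{(p-q)^2}{p+q},\qquad\text{with }0/0=0 .
\]

\begin{definition}[Balancing correction]\label{defbal}
The inputs are a vector $Z\in\mathbb R^m$, a norm $s$ on $\mathbb R^m$, and finitely many vectors $\phi_k\in\mathbb R^m$ with targets $g_k\in\mathbb R$. Let
\begin{equation}\label{prog}
r(\zeta)=\min_{\lambda\in\mathbb R^m}\Big\{\max_k|\Pm(\lambda\phi_k)-g_k|+\sqrt\zeta\,s(\lambda)\Big\}.
\end{equation}
For $l=0,\dots,\lceil\log_2(1/\xi)\rceil$, let $\lambda_l$ be the shortest minimiser at $\zeta=2^l\xi$, and let $I_l$ be the closed interval $\tm_{2^l\nu}(\lambda_lZ)\pm9r(2^l\xi)$. Take the least $l$ for which $\bigcap_{l'\ge l}I_{l'}$ is nonempty. The correction is the midpoint of this intersection, projected onto $[\min_kg_k,\max_kg_k]$.
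\end{definition}

\begin{definition}[MR estimator]\label{defmr}
If $m=0$ or $\eps>1$, set $\hat\mu=0$. Otherwise carry out the following steps, using part $i$ of the sample in step $i$.
\begin{enumerate}
\item Define
\[
U_{jl}=\psi(p_l,p_j)(2T-p_j-p_l),\qquad U'_{kl}=T(a_l-a_k)(2Y-a_k-a_l).
\]
Let $\ph$ be a $p_j$ minimising $\max_l\tm_V(U_{jl})$, and $\ah$ an $a_k$ minimising $\max_l\tm_V(U'_{kl})$. Write $\psi_j=\psi(p_j,\ph)$ and $f_k=a_k-\ah$.

\item Form the shortlists, which contain the selected models, and a threshold:
\begin{gather*}
\mathcal J=\{j:\Pm\{(T+p_j+\ph)\psi_j^2\}\le C_1\eps\},\qquad
\mathcal K=\{k:\Pm(Tf_k^2)\le C_1\eps\},\\
\tau=\frac1{2000}\min_{0\le t\le1}\frac{\Pm(T\one\{\ph\le t\})+\eps}{\Pm\one\{\ph\le t\}+\eps}.
\end{gather*}

\item For each $l\ge1$ with $t_l=2^l\tau<2$, let $S_l=\{t_l/2<\ph\le t_l\}$. Keep $S_l$ if
\[
\Pm(T\one_{S_l})\le200\,(t_l\Pm\one_{S_l}+l\eps).
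\]
Let $G$ be the union of the sets kept. Put $w=1/\ph$ on $G$ and $w=0$ elsewhere.

\item For $j\in\mathcal J$ and $k\in\mathcal K$ compute
\[
\hat\mu_0=\tm_\nu\{\ah+Tw(Y-\ah)\},\quad
b_j=\tm_V\{2Tw\psi_j(Y-\ah)\},\quad
c_k=\Pm\{(Tw-1)f_k\}.
\]

\item Let $s_h(\lambda)=C_2\{\Pm(h\lambda^2)+\eps\max_i\lambda_i^2\}^{1/2}$. Compute two balancing corrections:
\begin{align*}
\hat b\ \text{ from }&\ Z=T-\ph, &&s=s_{\ph}, &&\phi_j=p_j-\ph, &&g_j=b_j\quad(j\in\mathcal J),\\
\hat c\ \text{ from }&\ Z=T(Y-\ah), &&s=s_T, &&\phi_k=Tf_k, &&g_k=c_k\quad(k\in\mathcal K).
\end{align*}
Write $r_P$ and $r_A$ for the corresponding functions (\ref{prog}).
\end{enumerate}
The MR estimator is $\hat\mu=\hat\mu_0-\hat b-\hat c$.
\end{definition}

The number $b_j$ estimates the bias that $\hat\mu_0$ would have if $p_j$ were correct, and $c_k$ does the same for $a_k$.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that, for every distribution satisfying the assumptions of Section two, all families $\mathcal P$ and $\mathcal A$, all $n$ and all $\delta\in(0,1/2]$, with probability at least $1-\delta$,
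\begin{equation}\label{mainbound}
|\hat\mu-\mu|\le C\Big\{\omega\Big(\frac{\log(1/\delta)}n,1\Big)+\omega\Big(\frac{\log(JK)}n,\frac{\log(JK)}n\Big)+\omega(\eta_P,\eta_A)\Big\}.
\end{equation}
The last term is zero if any one of the $J+K$ models is correct.
\end{theorem}

Take $\delta=1/(n+1)$. By (\ref{omegaup}), $\hat\mu$ is consistent whenever $\log(JK)=o(n)$ and one fitted model converges to the truth in probability, at any rate. This is the MR property of \citet{NMG}, now for families of any subexponential size. Replacing $\delta$ by $\delta/Q$ makes (\ref{mainbound}) hold at all doses simultaneously, and the correct model may differ between doses.

We prove the theorem through five lemmas. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. If $m=0$ or $\eps>1$, then (\ref{scale}) bounds the right side of (\ref{mainbound}) below by a constant, and $|\mu|\le1$. So assume $\eps\le1$. Fix any indices $j^*$ and $k^*$, and within the proof let $\eta_P$ and $\eta_A$ denote the errors of $p_{j^*}$ and $a_{k^*}$. Put
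\[
\alpha=\eta_P+\eps,\qquad\beta=\eta_A+\eps,\qquad\rho=\omega(\eps,\eps)\ge\eps .
\]
Expectations hold previously constructed functions fixed. Sample averages are controlled by Lemma \ref{conc} of the appendix, conditionally on the earlier parts. Unless another level is stated, we use level $y=V$, which permits a union bound over all pairs of models. Each of the five lemmas holds outside a further event of probability $O(e^{-\nu})$, and $C_0$ is chosen so that these probabilities sum to at most $\delta$.

We use the elementary relations
\begin{equation}\label{elem}
\begin{gathered}
p-q=2q\,\psi(p,q)+\Delta(p,q),\qquad p\le3q+\Delta(p,q),\\
(\sqrt p-\sqrt q)^2\le\Delta(p,q)\le2(\sqrt p-\sqrt q)^2,\qquad \Delta(p,r)\le4\Delta(p,q)+4\Delta(q,r).
\end{gathered}
\end{equation}
Step 1 is a tournament of the kind used by \citet{BBS}.

\begin{lemma}\label{select}
We have $\E\Delta(\pi,\ph)\lesssim\alpha$ and $\|a-\ah\|^2\lesssim\beta$. All $j\in\mathcal J$ and $k\in\mathcal K$ satisfy $\E\{(\pi+p_j+\ph)\psi_j^2\}\lesssim\eps$ and $\|f_k\|^2\lesssim\eps$. If $\eta_P\le\eps$ then $j^*\in\mathcal J$, and if $\eta_A\le\eps$ then $k^*\in\mathcal K$.
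\end{lemma}

\begin{proof}
Let $e_j=\E\Delta(\pi,p_j)$, and write $p=p_j$, $q=p_l$, $\psi=\psi(q,p)$. Then $\E(U_{jl}\mid X)=\Delta(p,q)+2\psi(\pi-q)$. By (\ref{elem}),
\[
\psi^2(\pi-q)^2=\psi^2(\pi+q)\Delta(\pi,q)\le\{4\Delta(p,q)+\Delta(\pi,q)\}\Delta(\pi,q),
\]
so $2|\psi(\pi-q)|\le\Delta(p,q)/2+10\Delta(\pi,q)$. Also
\[
\E(U_{jl}^2\mid X)\le\psi^2\{4\pi+2(p+q)\}\lesssim\Delta(p,q)+\Delta(\pi,q).
\]
Using (\ref{elem}) again, and $U_{lj}=-U_{jl}$,
\begin{equation}\label{tour}
e_j/8-11e_l\le\E U_{jl}\le11e_j-e_l/8,\qquad\E U_{jl}^2\lesssim e_j+e_l .
\end{equation}
Every $\tm_V(U_{jl})$ is therefore within $O(\{\eps(e_j+e_l)\}^{1/2})\le(e_j+e_l)/16+O(\eps)$ of $\E U_{jl}$. The selected index $j$ satisfies
\[
e_j/16-12e_{j^*}-O(\eps)\le\tm_V(U_{jj^*})\le\max_l\tm_V(U_{j^*l})\le12e_{j^*}+O(\eps),
\]
so $e_j\lesssim\alpha$. With $e_k=\|a_k-a\|^2$, the variable $U'_{kl}$ has mean $e_k-e_l$ and second moment at most $32(e_k+e_l)$. It thus satisfies (\ref{tour}), and the same argument applies.

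The shortlist statistics are averages of variables in $[0,4]$, so the bounds for their members follow from (\ref{ratio}). If $\eta_P\le\eps$, then $\E\Delta(p_{j^*},\ph)\lesssim\eps$ and $\pi\psi_{j^*}^2\le3\Delta(p_{j^*},\ph)+\Delta(\pi,\ph)$. The statistic for $j^*$ then has mean $O(\eps)$, and $j^*\in\mathcal J$ for large $C_1$. If $\eta_A\le\eps$, then $\|f_{k^*}\|^2\lesssim\eps$, and $k^*\in\mathcal K$ in the same way.
\end{proof}

The next lemma shows that the weights, which satisfy $0\le w\le1/\tau$, are controlled by the true overlap even if every PS model is wrong.

\begin{lemma}\label{weights}
For all functions $f$ and $g$ bounded by $2$ in absolute value:
\begin{enumerate}
\item[(i)] $\eps/\tau\lesssim\rho$;
\item[(ii)] $\E(\pi\one_{G^c})+\tau\Pr(G^c)\lesssim\alpha$;
\item[(iii)] $\E(\pi w|fg|)\lesssim\omega(\|f\|^2,\|g\|^2)+\rho$;
\item[(iv)] $\E|(\pi w-1)f|\lesssim\omega(\alpha,\|f\|^2)+\rho$;
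\item[(v)] $\sqrt\xi\,(1+\|w\|)\lesssim\omega(\xi,1)+\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F(t)=\Pr(\ph\le t)$ and $H(t)=\E(\pi\one\{\ph\le t\})$. Apply Lemma \ref{conc}(b) to $\ph$ and to $T\ph+2(1-T)$. For all $t\in[0,1]$, the numerator and denominator defining $\tau$ are within a factor $17$ of $H(t)+\eps$ and $F(t)+\eps$.

(i) At the minimising $t$ we obtain $\eps/\tau\lesssim\eps F(t)/\{H(t)+\eps\}+\eps$. The first term is at most $\rho$, as we see by taking $u=v=[\eps/\{H(t)+\eps\}]^{1/2}\one\{\ph\le t\}$ in (\ref{omega}).

(ii) Evaluating the ratio at $t=\tau$ gives $\tau F(\tau)\le\{H(\tau)+\eps\}/6$. By (\ref{elem}), $H(\tau)\le3\tau F(\tau)+\E\Delta(\pi,\ph)$. Hence $H(\tau)+\tau F(\tau)\lesssim\alpha$.

Now let $F_l=\Pr(S_l)$ and $H_l=\E(\pi\one_{S_l})$. Apply (\ref{ratio}) at level $lV$ to $\one_{S_l}$ and $T\one_{S_l}$; the failure probabilities are summable in $l$. Since $t_l<2$, we have $t_lF_l+l\eps\le11(t_l\Pm\one_{S_l}+l\eps)$. A discarded set therefore has $3(H_l+l\eps)\ge(200/11)(t_lF_l+l\eps)$, and so $H_l\ge6t_lF_l$. Together with $H_l\le3t_lF_l+\E\{\Delta(\pi,\ph)\one_{S_l}\}$, this gives $\tau F_l\le H_l\le2\E\{\Delta(\pi,\ph)\one_{S_l}\}$. Summing over the discarded sets proves (ii).

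(iii) By rescaling, assume $|f|,|g|\le1$. A kept set has $H_l\lesssim t_lF_l+l\eps$ by (\ref{ratio}). On such a set let $u$ take the constant value $u_l=\|f\one_{S_l}\|/\sqrt{H_l}$, and let $u=0$ off $G$. Define $v$ from $g$ in the same way. Then $0\le u,v\le1$, $\|u\|\le\|f\|$ and $\|v\|\le\|g\|$. By Cauchy--Schwarz on each kept set,
\[
\E(\pi w|fg|)\le\sum_{l\text{ kept}}\frac{2H_l}{t_l}u_lv_l\lesssim\E(uv)+\frac\eps\tau\sum_{l\ge1}l2^{-l},
\]
and (iii) follows from (i).

(iv) We have $|\pi w-1|=u(1+\pi w)$, where now $u=|\psi(\pi,\ph)|$ on $G$ and $u=1$ off $G$. By (ii) and Lemma \ref{select}, $\|u\|^2\lesssim\alpha$. Apply (\ref{omega}) to $\E(u|f|)$ and (iii) to $\E(\pi wu|f|)$.

(v) By (\ref{scale}), $\sqrt\xi\le\omega(\xi,1)$. If $\tau\|w\|\le\sqrt\xi$, then $\sqrt\xi\|w\|\le\eps/\tau\lesssim\rho$. Otherwise apply (iii) with $f=\sqrt\xi\,w/\|w\|\le1$ and $g=1$.
\end{proof}

\begin{lemma}\label{crude}
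With $B$ as in (\ref{bias}), for all $j\in\mathcal J$ and $k\in\mathcal K$,
\begin{gather}
|\hat\mu_0-\mu-B|\lesssim\sqrt\xi\,(1+\|w\|),\label{noise}\\
|b_j-2\E\{\pi w\psi_j(a-\ah)\}|\lesssim\eps/\tau,\qquad|c_k-\E\{(\pi w-1)f_k\}|\lesssim\rho,\label{targets}\\
|B|\lesssim\omega(\alpha,\beta)+\rho,\qquad|\hat b|\lesssim\omega(\eps,\beta)+\rho,\qquad|\hat c|\lesssim\omega(\alpha,\eps)+\rho .\label{ranges}
\end{gather}
\end{lemma}

\begin{proof}
By (\ref{moment}) and Lemma \ref{select}, the summands of $\hat\mu_0$ and $b_j$ have second moments $O(1+\|w\|^2)$ and $O(\eps/\tau^2)$. Apply Lemma \ref{conc}(c) at levels $\nu$ and $V$ respectively. The summand of $c_k$ is bounded by $2/\tau$. Its second moment is at most $\|f_k\|^2/\tau^2+\E f_k^2\lesssim\eps/\tau^2+\rho$, where $\E f_k^2\lesssim\rho$ by (\ref{omega}). Its average therefore has error $O(\eps/\tau+\sqrt{\eps\rho})=O(\rho)$. Finally, (\ref{ranges}) follows from Lemma \ref{weights}(i), (iii) and (iv), because $|\hat b|\le\max_j|b_j|$ and $|\hat c|\le\max_k|c_k|$.
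\end{proof}

We first treat the case of a nearly correct PS model.

\begin{lemma}\label{pscase}
If $\eta_P\le\eps$ and $\zeta=\max(\xi,\eta_P)$, then $|\hat b-B|\lesssim W$, where $W=\omega(\zeta,\beta)+\rho$.
\end{lemma}

\begin{proof}
Here $\alpha\le2\eps$ and $j^*\in\mathcal J$. Write $p=p_{j^*}$. On part 5, (\ref{ratio}) at levels $\nu$ and $V$ gives $\Pm\Delta(\pi,p)\lesssim\zeta$ and $\Pm\{\Delta(\pi,\ph)+\Delta(p,\ph)\}\lesssim\eps$. Conditionally on the covariates, the entries of $Z=T-\ph$ are independent, with second moments at most $\pi+\ph$ and means $\phi_{j^*}+(\pi-p)$. Moreover
\[
\pi+p+\ph\le7\ph+\Delta(\pi,\ph)+\Delta(p,\ph),\qquad
|\Pm\{\lambda(\pi-p)\}|^2\le\Pm\{\lambda^2(\pi+p)\}\,\Pm\Delta(\pi,p).
\]
For large $C_2$ the hypotheses of Lemma \ref{balance} hold, and so $|\hat b-b_{j^*}|\lesssim r_P(\zeta)$.

To bound $r_P(\zeta)$, let $\lambda^*=w(a-\ah)$. By Lemma \ref{weights}(i), (iii) and Lemma \ref{trunc}, there is a function $\lambda$ with
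\[
|\lambda|\le|\lambda^*|\lesssim\rho/\eps,\qquad\E(\pi|\lambda^*-\lambda|)+\sqrt\zeta\,\|\lambda\|\lesssim W .
\]
For $j\in\mathcal J$, (\ref{elem}) gives $\phi_j-2\pi\psi_j=\Delta(p_j,\ph)+2(\ph-\pi)\psi_j$, so
\begin{equation}\label{linear}
\E|\phi_j-2\pi\psi_j|\le\E\Delta(p_j,\ph)+2\big[\E\Delta(\pi,\ph)\,\E\{(\pi+\ph)\psi_j^2\}\big]^{1/2}\lesssim\eps .
\end{equation}
The variable $\lambda\phi_j$ is $O(\rho/\eps)$ and has second moment $O(\rho^2/\eps)$. Bernstein's inequality, (\ref{linear}) and (\ref{targets}) give in turn
\[
\Pm(\lambda\phi_j)=\E(\lambda\phi_j)+O(\rho)=2\E(\pi\lambda\psi_j)+O(\rho)=b_j+O(W).
\]
By (\ref{ratio}) and (\ref{elem}), $s_{\ph}(\lambda)^2\lesssim\E(\ph\lambda^2)+\rho^2/\eps\lesssim\|\lambda\|^2+\rho^2/\eps$. Since $\zeta\le\eps$, substituting the vector $(\lambda(X_i))_i$ in (\ref{prog}) shows that $r_P(\zeta)\lesssim W$.

It remains to compare $b_{j^*}$ with $B$. As $\pi w-1=w(\pi-\ph)-\one_{G^c}$,
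\[
B=\E(\lambda^*\phi_{j^*})+\E\{\lambda^*(\pi-p)\}-\E\{\one_{G^c}(a-\ah)\}.
\]
The first term is $b_{j^*}+O(\rho)$ by (\ref{linear}) and (\ref{targets}). The second is $O(W)$ by Lemma \ref{weights}(iii), since $|\pi-p|\le2\pi|\psi(p,\pi)|+\Delta(p,\pi)$ and $\|\psi(p,\pi)\|^2\le\E\Delta(p,\pi)\le2\zeta\le2\eps$. The third is $O(\rho)$ by (\ref{omega}) with $u=v=\one_{G^c}$ and Lemma \ref{weights}(ii).
\end{proof}

We next treat the OR family.

\begin{lemma}\label{orcase}
For any fixed $\zeta\in[\xi,\eps]$, we have $r_A(\zeta)\lesssim\omega(\alpha,\zeta)+\rho$. If $\eta_A\le\eps$ and $\zeta=\max(\xi,\eta_A)$, then also $|\hat c-B|\lesssim\omega(\alpha,\zeta)+\rho$.
\end{lemma}

\begin{proof}
Write $W=\omega(\alpha,\zeta)+\rho$ and $t=\eps/(2\rho)$. We claim that $\Pr(\pi<t)\le\rho$. Otherwise some multiple $u\le1$ of $\one\{\pi<t\}$ has $\rho<\E u^2\le2\rho$. Then $\|u\|^2\le\eps$, which contradicts the definition of $\rho$.

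Let $\lambda^*=w-\one\{\pi\ge t\}/\pi$, so that $|\lambda^*|\lesssim\rho/\eps$ and $\pi\lambda^*=\pi w-1+\one\{\pi<t\}$. By Lemma \ref{weights}(iv) and Lemma \ref{trunc}, there is a function $\lambda$ with $|\lambda|\le|\lambda^*|$ and $\E(\pi|\lambda^*-\lambda|)+\sqrt\zeta\|\lambda\|\lesssim W$. For $k\in\mathcal K$, the variable $T\lambda f_k$ is $O(\rho/\eps)$ and has second moment $O(\rho^2/\eps)$. Hence
\[
\Pm(T\lambda f_k)=\E(\pi\lambda f_k)+O(\rho)=\E\{(\pi w-1)f_k\}+O(W)=c_k+O(W).
\]
Also $s_T(\lambda)^2\lesssim\|\lambda\|^2+\rho^2/\eps$ by (\ref{ratio}). This proves $r_A(\zeta)\lesssim W$.

Under the further hypothesis, $k^*\in\mathcal K$, and $\Pm\{T(a-a_{k^*})^2\}\lesssim\zeta$ by (\ref{ratio}) at level $\nu$. Condition on the covariates and treatments of part 5. The entries of $Z=T(Y-\ah)$ are independent, with second moments at most $4T$ and means $\phi_{k^*}+T(a-a_{k^*})$. By Cauchy--Schwarz, Lemma \ref{balance} applies for large $C_2$, giving $|\hat c-c_{k^*}|\lesssim W$. Finally, by (\ref{targets}) and Lemma \ref{weights}(iv),
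\[
B-c_{k^*}=\E\{(\pi w-1)(a-a_{k^*})\}+O(\rho)=O(W).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $R=\omega(\xi,1)+\rho+\omega(\eta_P,\eta_A)$. We claim that $|B-\hat b-\hat c|\lesssim R$. If both $\eta_P$ and $\eta_A$ exceed $\eps$, then each quantity in (\ref{ranges}) is $O(R)$. If $\eta_P\le\eps$, then $|\hat c|\lesssim\rho$ by (\ref{ranges}). In this case Lemma \ref{pscase} gives $|B-\hat b|\lesssim R$, because
\[
\omega(\max(\xi,\eta_P),\beta)\lesssim\omega(\xi,1)+\omega(\eta_P,\eta_A)+\omega(\eta_P,\eps)\le R .
\]
If $\eta_A\le\eps$, then in the same way $|\hat b|\lesssim\rho$, and $|B-\hat c|\lesssim R$ by Lemma \ref{orcase}. The claim, (\ref{noise}) and Lemma \ref{weights}(v) give
\begin{equation}\label{final}
|\hat\mu-\mu|\lesssim R .
\end{equation}
Choose $j^*$ and $k^*$ to minimise the errors. Since $m\ge n/9$ and $\nu\lesssim\log(1/\delta)$, (\ref{scale}) bounds $\omega(\xi,1)+\rho$ by a constant times (\ref{headline}). This proves (\ref{mainbound}).
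\end{proof}

\subsection{Confidence intervals and infinite families}

The bound (\ref{mainbound}) involves the unknown $\pi$. It has an observable counterpart,
\[
\hat r=\sqrt\xi\,\big[1+\{\Pm(Tw^2)\}^{1/2}\big]+\eps/\tau+r_A(\xi),
\]
where the average is over part 4. Set $\hat r=1$ if $m=0$ or $\eps>1$.

\begin{theorem}\label{ci}
With probability at least $1-\delta$ both of the following hold.
\begin{enumerate}
\item[(a)] Whatever the models, $\hat r$ is at most an absolute constant times (\ref{headline}).
\item[(b)] If any one model is accurate, then $|\hat\mu-\mu|\le C_3\hat r$.
\end{enumerate}
\end{theorem}

\begin{proof}
Again we may assume $\eps\le1$, and $C_0$ is taken to cover the events used here. Put $r_0=\sqrt\xi(1+\|w\|)+\eps/\tau$. By (\ref{ratio}), $\hat r\asymp r_0+r_A(\xi)$. Part (a) follows from Lemma \ref{weights}(i), (v) and Lemma \ref{orcase}.

Suppose that $p_{j^*}$ is accurate, so that $\eta_P\le\xi$ and $\alpha\le2\eps$. On $G$ we have $1=w\ph\le3\pi w+\Delta(\pi,\ph)/\tau$. With Lemma \ref{weights}(ii), this gives
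\[
\E(uv)\le3\E(\pi wuv)+O(\eps/\tau)\qquad\text{for }0\le u,v\le1 .
\]
Now $\E(\pi wuv)$ is at most $\|u\|\|v\|/\tau$ and at most $\|u\|\|w\|$. Hence $\rho\lesssim\eps/\tau$ and $\omega(\eta_P,\eta_A)\le\omega(\xi,1)\lesssim r_0$, and (b) follows from (\ref{final}).

Suppose instead that $a_{k^*}$ is accurate, so that $\eta_A\le\xi$ and $\beta\le2\eps$. By (\ref{targets}) and Cauchy--Schwarz, $|\hat b|\lesssim\eps/\tau$. As in Lemma \ref{orcase}, Lemma \ref{balance} gives $|\hat c-c_{k^*}|\lesssim r_A(\xi)$. Bernstein's inequality at level $\nu$ for the single index $k^*$ gives $|c_{k^*}-\E\{(\pi w-1)f_{k^*}\}|\lesssim r_0$. Lastly,
\[
|B-\E\{(\pi w-1)f_{k^*}\}|\le\|w\|\,\|a-a_{k^*}\|+\E|a-a_{k^*}|\le r_0 .
\]
With (\ref{noise}), these bounds prove (b).
\end{proof}

Intersecting these intervals removes the dependence on the sizes of the families.

\begin{theorem}\label{infinite}
Let $p_1,p_2,\dots$ and $a_1,a_2,\dots$ be infinite families, and let $\delta\in(0,1/2]$. There is an estimator $\hat\mu_\infty$ with the following property. If $p_N$ or $a_N$ is accurate for some unknown $N$, and $\ell\ge0$ is the least integer with $2^{2^\ell}\ge N$, then with probability at least $1-\delta$,
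\[
|\hat\mu_\infty-\mu|\lesssim\omega\Big(\frac{\log\{(\ell+2)/\delta\}}n,1\Big)+\omega\Big(\frac{\log(2N)}n,\frac{\log(2N)}n\Big).
\]
\end{theorem}

\begin{proof}
For $l\ge0$, compute the closed interval $\mathcal I_l=\hat\mu\pm C_3\hat r$ from the first $2^{2^l}$ members of each family, with $\delta/\{(l+1)(l+2)\}$ in place of $\delta$. For all large $l$ this interval is $[-C_3,C_3]$. Let $\hat\mu_\infty$ be the midpoint of $\bigcap_{l'\ge l}\mathcal I_{l'}$, for the least $l$ that makes the intersection nonempty. With probability at least $1-\delta$, Theorem \ref{ci} holds for all $l\ge\ell$. Then all these intervals contain $\mu$, and so $\mathcal I_\ell$ contains both $\mu$ and $\hat\mu_\infty$. Its length is bounded by Theorem \ref{ci}(a), with $\log(JK)\le4\log(2N)$.
\end{proof}

For example, suppose that we have countably many parametric models with bounded parameter sets, in each of which $\sqrt p$ or $a$ is Lipschitz in the parameter with a known constant. A correct model of dimension $d$ then has a grid of $O(n^{d/2})$ points that contains an accurate member. List the $i$-th grid point of the $h$-th model at a position no later than $(h+i)^2$. If the $h$-th model is correct, then $\log N=O(d\log n+\log h)$, whatever the dimensions of the other models.

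\subsection{A matching lower bound}

Fix an atomless distribution for $X$ and a function $\pi_0$ with values in $(0,1]$. Let $\omega_0$ be the modulus (\ref{omega}) computed from $\pi_0$. Given families $\mathcal P,\mathcal A$ and numbers $\eta_1,\eta_2\ge0$, let $\mathcal M$ be the set of distributions that have this covariate law, satisfy the assumptions of Section two and $\pi_0/3\le\pi\le\pi_0$, and satisfy at least one of
\[
\pi\in\mathcal P,\qquad a\in\mathcal A,\qquad(\eta_P\le\eta_1\text{ and }\eta_A\le\eta_2).
\]
The choice $\eta_1=\eta_2=0$ is the usual MR setting. Define
\[
R_0=\omega_0\Big(\frac{\log(1/\delta)}n,1\Big)+\omega_0\Big(\frac{\log(JK)}n,\frac{\log(JK)}n\Big)+\omega_0(\eta_1,\eta_2).
\]
On $\mathcal M$ we have $\omega\le3\omega_0$, so Theorem \ref{main} gives error $O(R_0)$ uniformly over $\mathcal M$.

\begin{theorem}\label{lower}
There is an absolute constant $c>0$ with the following property. For every such covariate law and $\pi_0$, all $n,J,K,\eta_1,\eta_2$ and all $\delta\le1/20$, there are families of sizes $J$ and $K$ for which every estimator $\tilde\mu$ satisfies
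\[
\sup_{\mathcal M}\Pr(|\tilde\mu-\mu|\ge cR_0)>\delta .
\]
\end{theorem}

The proof uses mixtures, in the tradition of \citet{RR} and \citet{CG}.

\begin{proof}
It suffices to treat each term of $R_0$ separately. Let $p=2\pi_0/3$. For functions $|f|,|g|\le1$, define $P_{f,g}$ by
\[
\Pr(T=1,Y=y\mid X)=p\,(2+f+yg)/4,\qquad y=\pm1 .
\]
All remaining units receive one other fixed dose and have $Y=0$. Then $\pi=p(1+f/2)\in[\pi_0/3,\pi_0]$ and $a=g/(2+f)$. We always put $p_1=p$ and $a_1=0$, and fill unused places in the families by repetition. Thus $P_{0,0}\in\mathcal M$, and it has $\mu=0$.

Take $0\le u,v\le1$ and functions $\sigma_1,\dots,\sigma_M$ with values $\pm1$. Let $P_i=P_{\sigma_iu,\sigma_iv}$ have density $L_i$ with respect to $P_{0,0}$. Direct calculation, with $p\le2/3$, gives
\[
\E_{0,0}(L_iL_j)=1+\E(\kappa\sigma_i\sigma_j),\qquad
\kappa=\frac{p(u^2+v^2)}4+\frac{p^2u^2}{4(1-p)}\le\frac{\pi_0(u^2+v^2)}2 .
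\]
The regression function under $P_i$ is $(2\sigma_iv-uv)/(4-u^2)$.

Lyapunov's theorem states that the range of a finite atomless vector measure is convex. We may therefore split the covariate space into $2^M$ cells that have equal mass under each of the two measures with densities $\kappa$ and $v/(4-u^2)$. Label the cells by $\{\pm1\}^M$ and let $\sigma_i$ be the $i$-th coordinate of the label. Then $\E(\kappa\sigma_i\sigma_j)=0$ for $i\ne j$, and all the $P_i$ have the same APO, $-\E\{uv/(4-u^2)\}\le-\E(uv)/4$. The chi-squared divergence of $M^{-1}\sum_iP_i^n$ from $P_{0,0}^n$ is
\begin{equation}\label{chi}
\chi^2=\{(1+\E\kappa)^n-1\}/M .
\end{equation}
For any test between two laws, the two error probabilities sum to at least $\frac12e^{-\mathrm{KL}}\ge1/\{2(1+\chi^2)\}$ \citep[Section 2.4]{Tsy}. So with probability at least $1/\{4(1+\chi^2)\}$ under one of our distributions, $\tilde\mu$ errs by at least half the difference between the APOs. In each case below we choose functions that attain at least half the supremum defining $\omega_0$.

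For the second term we may assume $N=\max(J,K)\ge2$. Take $M=N-1$ and $\E(\pi_0u^2),\E(\pi_0v^2)\le(\log N)/n$. Then (\ref{chi}) gives $\chi^2\le1$. If $J\ge K$, add the propensity scores of the $P_i$ to $\mathcal P$; otherwise add their regression functions to $\mathcal A$. Every $P_i$ then lies in $\mathcal M$. The bound follows since $\log N\ge\frac12\log(JK)$ and $1/8>\delta$.

For the third term take $M=2^n$, $\E(\pi_0u^2)\le\eta_1$ and $\E(\pi_0v^2)\le\eta_2$. Since $\kappa\le1$, again $\chi^2\le1$. Under $P_i$ we have $(\sqrt\pi-\sqrt p)^2\le\pi_0u^2$ and $\pi a^2\le\pi_0v^2$, so $P_i\in\mathcal M$.

For the first term use the single alternative $P_{0,v}$, with $\E(\pi_0v^2)\le\log(1/\delta)/n$. It has $\pi=p_1$, $\mu=\E v/2$ and $1+\chi^2\le\delta^{-1/2}$. The bound follows since $\sqrt\delta/4>\delta$.
\end{proof}

The proof for the second term uses only the larger family. When $J=K$, being told which family contains the correct model would therefore not improve the minimax rate. By (\ref{scale}), the condition $\log(JK)=o(n)$ is necessary for consistency that is uniform over families and distributions.

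\subsection{Numerical implementation}

Step 1 of Definition \ref{defmr} requires $J^2+K^2$ trimmed means. Steps 2 to 4 require only sorting and averaging. Step 5 solves $O(\log n)$ second-order cone programmes of size polynomial in $n$, $J$ and $K$. Each is feasible at $\lambda=0$ and has a minimiser, so no root has to be selected and no convex hull condition has to be checked. The constants were chosen to simplify the proofs and have not been tuned for practical use.

\section{Examples}

We first evaluate the bounds in two settings, assuming that one model is correct. We then compare the estimator with empirical likelihood.

\paragraph{Many doses.} Suppose that every dose has conditional probability at least $c/Q$. By (\ref{omegaup}), with probability at least $1-\delta$ the largest error along the dose-response curve is at most a constant, depending on $c$, times
\[
\sqrt{\frac{Q\log(Q/\delta)}n}+\frac{Q\log(JK)}n .
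\]
The families thus have no effect on the rate as long as $\log(JK)\lesssim\sqrt{n/Q}$.

\paragraph{Polynomial tails.} Suppose that $\Pr(\pi\le b)\asymp b^\gamma$ for $0<b\le1$, with $\gamma\ne1$; constants may now depend on the distribution. For $s\le1$ put $b=s^{1/(1+\gamma)}$. Using (\ref{omegaup}), and multiples of $\one\{\pi\le b\}$ in (\ref{omega}), we find $\omega(s,s)\asymp s^{\gamma/(1+\gamma)}$. If $\gamma>1$, then $\E(1/\pi)<\infty$ and $\omega(s,1)\asymp\sqrt s$. If $\gamma<1$, then
\[
\omega(s,s)\le\omega(s,1)\le\Pr(\pi\le b)+[s\,\E(\one\{\pi>b\}/\pi)]^{1/2}\lesssim s^{\gamma/(1+\gamma)} .
\]
For fixed $\delta\le1/20$ and $\log(JK)\le n$, the minimax rate is therefore
\[
n^{-1/2}+\Big(\frac{1+\log(JK)}n\Big)^{\gamma/(1+\gamma)} .
\]
For $\gamma>1$, the root-$n$ rate can be guaranteed if and only if $\log(JK)\lesssim n^{(\gamma-1)/(2\gamma)}$. For $\gamma<1$, multiple robustness divides the effective sample size by $1+\log(JK)$. Such tails arise readily with several doses. If $X$ is uniform on $[0,1]$ and $D\mid X\sim\mathrm{Bin}(3,X)$, then $\gamma=1/3$ at the two outer doses and $\gamma=1/2$ at the two inner ones.

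\paragraph{Empirical likelihood.} The argument of \citet{NMG} for a correct OR model supposes that the population dual problem has an interior minimiser. Positivity and boundedness do not suffice for their estimator. The cause is a degeneracy of empirical likelihood weights under misspecification, of the kind studied by \citet{Sch} and \citet{GC}.

Let $X$ be uniform on $[0,1]$, let $\pi(X)=X^2$, and let $Y\sim N(X,1)$ given $X$ and $T=1$. Use a constant PS model, which imposes no constraint, and a linear OR model, which is correct. Let $X_{(1)}<\dots<X_{(M)}$ be the treated covariates, which are drawn from the density $3x^2$, and let $\bar X\to1/2$ be the mean of all the covariates. The weights maximise $\prod w_i$ subject to $w_i\ge0$, $\sum w_i=1$ and $\sum w_iX_{(i)}=\bar X$. The treated mean tends to $3/4$, so with probability tending to one the Lagrange multiplier is positive and
\[
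Mw_i=\Big\{1-\theta+\theta\,\frac{X_{(i)}-X_{(1)}}{\bar X-X_{(1)}}\Big\}^{-1}\qquad\text{for some }\theta\in(0,1).
\]
Since $1-\bar X=\sum w_i(1-X_{(i)})\le\{1/4+o_p(1)\}/(1-\theta)$, we have $\theta\ge1/2-o_p(1)$. Convexity of the reciprocal gives
\[
1-w_1\le1-\theta+\theta(\bar X-X_{(1)})A,\qquad A=\frac1M\sum_{i\ge2}\frac1{X_{(i)}-X_{(1)}} .
\]
For fixed $L>1$, the terms with $X_{(i)}>LX_{(1)}$ contribute at most $\{3/2+o_p(1)\}/(1-1/L)$ to $A$. The points $MX_{(i)}^3$ converge to a Poisson process, so there are $O_p(1)$ other terms, each contributing $O_p(M^{-2/3})$. Hence $A\le3/2+o_p(1)$ and $w_1\ge1/8-o_p(1)$. Given the covariates and treatments, the estimator is normal with standard deviation at least $w_1$, and so it is inconsistent. In the same example, with the OR model fitted on half the sample and $Y$ rescaled, Theorem \ref{main} gives an error of order $n^{-1/3}$ at any fixed confidence level.

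\section{Conclusions}

We have replaced the consistency theorem for MR dose-response estimation by a finite-sample bound that is optimal in the sample size, the confidence level, the number of models, their errors and the degree of overlap. It requires only the identifying assumptions and a known conditional second moment bound. The results concern errors up to constants, for an estimator that takes $\delta$ as an input; we make no claim about limiting distributions or semiparametric efficiency. For infinite families, we do not know whether the term $\log(\ell+2)$ in Theorem \ref{infinite}, which is of order $\log\log\log N$, is needed.

\section*{Appendix}
\subsection*{Proofs of the auxiliary lemmas}

The first lemma collects standard concentration bounds. Part (c) is a variant of known results on trimmed means \citep{LM}.

\begin{lemma}\label{conc}
Let $y\ge1$ and $e=y/m$. Each statement holds with probability at least $1-4\exp(-y)$.
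\begin{enumerate}
\item[(a)] For independent copies of $Z$ with $|Z|\le b$, we have $|\Pm Z-\E Z|\le(2e\,\E Z^2)^{1/2}+be$. If also $Z\ge0$, then $|\Pm Z-\E Z|\le\E Z/2+2be$, and hence
\begin{equation}\label{ratio}
(\E Z+be)/5\le\Pm Z+be\le3(\E Z+be).
\end{equation}
\item[(b)] A distribution function $F$ and its empirical version $F_m$ satisfy $1/17\le\{F_m(t)+e\}/\{F(t)+e\}\le17$ for all $t$.
\item[(c)] For independent $Z_1,\dots,Z_m$ with $m^{-1}\sum\E Z_i^2\le\sigma^2$, we have $|\tm_y(Z)-m^{-1}\sum\E Z_i|\le8\sigma\sqrt e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Bernstein's inequality, combined with $\E Z^2\le b\,\E Z$ when $Z\ge0$.

For (b), the quantile transformation reduces the claim to the uniform distribution. Apply (a) at level $2^ly$ at each point $s_l=2^{l+3}e\le1$, $l\ge0$. This gives $s_l/4\le F_m(s_l)\le2s_l$, with total failure probability at most $\sum_l2\exp(-2^ly)\le4\exp(-y)$. The upper bound is trivial when $s_l>1$. By monotonicity, $t/8\le F_m(t)\le4t$ for $8e\le t\le1$, and $F_m(t)\le16e$ for $t<8e$.

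For (c), assume $\sigma>0$, and let $Z_i'$ be $Z_i$ clipped to $[-b,b]$, where $b=\sigma/\sqrt e$. The number of $i$ with $|Z_i|>b$ is a sum of independent indicators with mean at most $y$. By Chernoff's bound it is less than $3y$ except with probability $\exp(-y)$. In that case all these entries are trimmed, so $|\tm_y(Z)-\Pm Z'|\le4be=4\sigma\sqrt e$. Clipping changes the average expectation by at most $\sigma^2/b=\sigma\sqrt e$. By Bernstein's inequality, $\Pm Z'$ is within $(\sqrt2+1)\sigma\sqrt e$ of its mean except with probability $2\exp(-y)$.
\end{proof}

The intersection rule in Definition \ref{defbal} is the method of \citet{Lep}, in the form used by \citet{DLLO}.

\begin{lemma}\label{balance}
In Definition \ref{defbal}, let the entries of $Z$ be independent and the other inputs fixed. Suppose that for some $k^*$, some $\zeta\in[\xi,1]$ and all $\lambda$,
\[
\frac1m\sum_i\lambda_i^2\,\E Z_i^2\le s(\lambda)^2,\qquad
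\Big|\frac1m\sum_i\lambda_i(\E Z_i-\phi_{k^*,i})\Big|\le\sqrt\zeta\,s(\lambda).
\]
Then with probability at least $1-7e^{-\nu}$ the correction is within $26\,r(\zeta)$ of $g_{k^*}$.
\end{lemma}

\begin{proof}
Let $l_0$ be the least index with $2^{l_0}\xi\ge\zeta$. For $l\ge l_0$, Lemma \ref{conc}(c) and the hypotheses give
\[
|\tm_{2^l\nu}(\lambda_lZ)-g_{k^*}|\le9(2^l\xi)^{1/2}s(\lambda_l)+|\Pm(\lambda_l\phi_{k^*})-g_{k^*}|\le9r(2^l\xi).
\]
The failure probabilities sum to at most $7e^{-\nu}$. On the remaining event every $I_l$ with $l\ge l_0$ contains $g_{k^*}$, so the chosen midpoint lies in $I_{l_0}$. The length of this interval is at most $18r(2\zeta)\le18\sqrt2\,r(\zeta)$. Projection onto an interval containing $g_{k^*}$ cannot increase the error.
\end{proof}

\begin{lemma}\label{trunc}
For every bounded function $\lambda^*$ and every $\zeta>0$, there is a function $\lambda$ with $|\lambda|\le|\lambda^*|$ and
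\[
\E(\pi|\lambda^*-\lambda|)+\sqrt\zeta\,\|\lambda\|\le\sup\{\E(\pi|\lambda^*|f):0\le f\le1,\ \|f\|^2\le\zeta\}.
\]
\end{lemma}

\begin{proof}
If $f=\one\{\lambda^*\ne0\}$ has $\|f\|^2\le\zeta$, take $\lambda=0$. Otherwise, by continuity there is $L>0$ such that $f=\min(|\lambda^*|/L,1)$ has $\|f\|^2=\zeta$. Let $\lambda$ be $\lambda^*$ clipped to $[-L,L]$. Then $|\lambda^*|f=|\lambda^*-\lambda|+Lf^2$ and $L\|f\|^2=\sqrt\zeta\,\|\lambda\|$.
\end{proof}

\end{document}
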